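# Nonsmooth Convex Minimization subject to Box Constraints with Nearly Linear Memory and Subpolynomial Dependence on the Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract**

Limited memory methods store a few vectors instead of a full matrix or a full bundle. Their standard guarantee for general nonsmooth convex functions is that of the subgradient method, whose cost grows like $\varepsilon^{-2}$. We show that the exponent 2 can be replaced by any positive number, at the price of a polynomial factor in the dimension. We describe a randomized method that minimizes any continuous convex function with values in $[0,1]$ on an $n$-dimensional box to accuracy $\varepsilon$. It uses $O(n\log^2(n/\varepsilon))$ bits of memory and, for every fixed $\gamma\in(0,1]$, at most $C_\gamma n^{O(1/\gamma)}\varepsilon^{-\gamma}$ function evaluations. All evaluations are at feasible points. The values must be reproducible and accurate to $O(\log(n/\varepsilon))$ binary digits, and no subgradients are required. The result is asymptotic, and the hidden constants are large.

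**Keywords:** Nonsmooth optimization, limited memory methods, bundle methods, space dilation, bound constraints, oracle complexity.

## 1 Introduction

In this paper, we study how many evaluations a nonsmooth optimization method needs when its storage is nearly linear in the number of variables. We consider the problem

$$\begin{cases}\text{minimize} & f(x)\\ \text{subject to} & x^l\le x\le x^u,\end{cases}\tag{1}$$

where $f$ is convex and continuous on a bounded box in $\mathbb R^n$, and bounds on its values are known. After scaling, the feasible region is $\mathcal F=[-1,1]^n$ and $0\le f\le1$. We denote the optimal value by $f^*$ and look for $x\in\mathcal F$ with $f(x)\le f^*+\varepsilon$, where $\varepsilon\le1/2$ is a power of two.

The limited memory bundle method of Haarala, Miettinen and Mäkelä [9] was designed for problems in which neither an $n\times n$ matrix nor about $n$ subgradients can be stored. Karmitsa and Mäkelä [10] treated box constraints, using feasible points only. In their experiments, a proximal bundle method with a larger bundle needed considerably fewer evaluations. Their analysis gives no complexity bound, so it leaves open how much of this loss is forced by the small storage.

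Woodworth and Srebro [19] posed the trade-off between memory and evaluations as an open problem. For Lipschitz convex functions, the subgradient method stores $O(1)$ vectors and needs of order $\varepsilon^{-2}$ evaluations. Cutting plane methods need only $O(n\log(1/\varepsilon))$ evaluations but use quadratic memory [17, 19]. The recursive methods of Blanchard, Zhang and Jaillet [2] reduce the memory by a factor $p$, but their evaluation bound is exponential in $p$. To our knowledge, in the range $\log(1/\varepsilon)\le n^{o(1)}$, no method using $O(n^{2-c})$ bits for a fixed $c>0$ was known to improve the exponent 2, even with an extra factor polynomial in $n$.

The known lower bounds suggest that no improvement is possible. Subquadratic memory forces a superlinear number of evaluations [3, 4, 16]. For the closely related feasibility problem with a separation oracle, Blanchard [1] proved that nearly linear memory forces nearly $\varepsilon^{-2}$ queries.

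We show that minimization behaves differently. Put $d=n+1$ and $P=\lceil\log_2(d/\varepsilon)\rceil$. We make the following assumption, in which $c_0$ is a sufficiently large absolute constant.

**(A)** At every dyadic point $x\in\mathcal F$ we can obtain a number $\tilde f(x)$ with $O(P)$ binary digits such that $|\tilde f(x)-f(x)|\le2^{-c_0P}$. Repeating an evaluation gives the same number.

Under this assumption, our randomized method solves problem (1) to accuracy $\varepsilon$, with probability at least $0.95$, using

$$O(nP^2)\ \text{bits}\qquad\text{and}\qquad 2^{O\left(\sqrt{P\log(dP)}\right)}\ \text{evaluations and bit operations}.\tag{2}$$

The memory bound includes all working storage and all random bits that are reused. For $\varepsilon=n^{-K}$ with fixed $K\ge1$, the cost is $n^{O(\sqrt K)}$, whereas $\varepsilon^{-2}=n^{2K}$. We do not obtain a bound polynomial in $n$ and $\log(1/\varepsilon)$.

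The main new idea is that a bundle of about $n$ subgradients can be given a short description. For every norm, we find one *anchor point* near which the subgradients reveal all directions in which the norm is large. The useful points near the anchor may be rare. Once found, however, each is specified by its index in a pseudorandom sequence, and its subgradient can be recomputed when needed. The search is paid for once, and only the indices are kept.

The other ingredients are known. We use space dilation [18], Macbeath regions [15], difference quotients at random points [11], pairwise independent sampling [14], and a deterministic form of online row selection [5]. The choice of the anchor uses a quantitative form of the principle that a generic linear perturbation produces quadratic growth (see, e.g., [8]). Determinants are computed from traces, as in [6], and by modular arithmetic. Faster linear algebra in linear space is given in [13].

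The paper is organized as follows. Section 2 describes the method, and Section 3 proves (2) together with a consequence for weakly convex functions. Section 4 compares the result with known bounds, and Section 5 concludes. The Appendix treats the auxiliary computations in finite precision.

## 2 Method

The method works in the epigraph of $f$. At each iteration it builds a variable metric that describes the shape of the epigraph around the current point. In this metric, simple subgradient steps suffice either to lower the function value (a serious step) or to find a more central point (a null step).

We denote the Euclidean norm by $|\cdot|$ and the unit ball of $\mathbb R^d$ by $\mathbb B$. The parameters are

$$\delta=2^{-\left\lceil12\sqrt{P\log_2(dP)}\right\rceil},\qquad r=2^{-40P},\qquad\sigma_0=2^{-41P},\qquad R=\delta^{-19}.$$

Since $d,P\ge2$ and $\log_2(dP)\le2P$, we have

$$(dP)^8\le1/\delta\le2^{18P}.\tag{3}$$

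We call a number, vector or matrix *short* if its entries are dyadic rationals with $O(P)$ binary digits. The letter $\zeta$ denotes a uniform random vector in $[-1,1]^d$. Random vectors are continuous in the analysis, but the algorithms generate only their first $O(P)$ digits.

### 2.1 Main algorithm

For a level $\lambda\le3$, let

$$C=\{(x,t)\mid x\in\mathcal F,\ f(x)\le t\le\lambda\}\subset\mathbb R^d.$$

For an interior point $z$ of $C$, the *Macbeath region* is the symmetric convex body

$$M=M(z)=(C-z)\cap(z-C).$$

Let $p$ be the gauge of $C-z$. Then $\|v\|_M=\max\{p(v),p(-v)\}$ is the norm with unit ball $M$. Since $C\subset[-1,1]^n\times[0,3]$, we always have $M\subset2^P\mathbb B$.

Subsection 2.2 constructs a matrix $L$ such that

$$\delta^{18}|v|\le\|Lv\|_M\le|v|\qquad\text{for all }v\in\mathbb R^d.\tag{4}$$

It defines the trust region

$$U=\{u\in[-R,R]^d\mid z+Lu\in C\}\supset\mathbb B.$$

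For $b\ne0$, we denote by $u(b)$ a point computed by the procedure of Lemma 2.1(d). It is intended to satisfy

$$u(b)\in U,\qquad b^Tu(b)\ge\max_{u\in U}b^Tu-|b|/4.\tag{5}$$

**ALGORITHM 2.1.** *(Main algorithm.)*

*Data:* The accuracy $\varepsilon$.

*Step 0: (Initialization.)* Set $z_1=(0,2)\in\mathbb R^n\times\mathbb R$, $\lambda_1=3$ and $k=1$.

*Step 1: (Metric.)* Construct $L$ for $z=z_k$ and $\lambda=\lambda_k$ by Algorithm 2.2.

*Step 2: (Exploration.)* Compute $u(b)$ for $b=\pm e_1,\dots,\pm e_d$, one at a time. If $b^Tu(b)\ge R-1$ for one of them, set $z'=z_k+Lu(b)$ and go to Step 3. Otherwise, go to Step 4.

*Step 3: (Null step.)* Set $\lambda_{k+1}=\lambda_k$ and $z^\circ=z_k+(z'-z_k)/d$. Go to Step 5.

*Step 4: (Stopping criterion and serious step.)* Set $b=-L^Te_d$ and $z'=(x',t')=z_k+Lu(b)$. If $\lambda_k-t'\le\varepsilon$, stop and return $x'$. Otherwise, let $\lambda_{k+1}$ be $(\lambda_k+t')/2$ rounded up to a multiple of $r^2$, and set $z^\circ=z'+(z_k-z')/4$.

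*Step 5: (Updating.)* Obtain $z_{k+1}$ by rounding the entries of $z^\circ$ to multiples of $r^2$. Discard $L$, increase $k$ by one, and go to Step 1.

### 2.2 Limited memory matrices

The matrix $L$ is built in $J$ layers, where $J$ is the least nonnegative integer with $\sigma_0\delta^{-J}\ge\delta^{18}$. Thus

$$J\le41P/\log_2(1/\delta)\le3P.\tag{6}$$

Each layer dilates the directions that are nearly orthogonal to a bundle.

**ALGORITHM 2.2.** *(Metric.)*

*Data:* The point $z$ and the level $\lambda$.

*Step 0: (Initialization.)* Set $L_0=rI$ and $j=0$.

*Step 1: (Bundle.)* If $j=J$, stop with $L=L_J$. Otherwise, apply Algorithm 2.3 to the norm $N(v)=\|L_jv\|_M$. Let $G_j$ be the matrix whose rows are the bundle vectors.

*Step 2: (Dilation.)* Define

$$B_j=\delta^{32}I+G_j^TG_j,\qquad T_j=\tfrac14\left(I+\delta^{30}B_j^{-1}\right).\tag{7}$$

Let $L_{j+1}$ be $L_jT_j$ with its entries rounded down to multiples of $r^3$. Increase $j$ by one and go to Step 1.

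None of the matrices $G_j$, $B_j$, $T_j$, $L_j$ is stored. We keep only the records returned by Algorithm 2.3. An entry of $L_{j+1}$ is calculated on demand by Cramer's rule. This requires the bundle vectors of layer $j$, and these in turn require entries of $L_j$.

### 2.3 Anchor and bundle

For a norm $N$ and a vector $y$, put $\eta=\delta^8$ and

$$\bar N(w)=\mathbb E\,N(w+\eta\zeta),\qquad\Phi_y(w)=\bar N(w)+\frac\eta2|w-y|^2.\tag{8}$$

The anchor is an approximate minimizer of $\Phi_y$ for a random $y$.

The points near the anchor are generated from $\ell=65\log_2(1/\delta)+1$ independent uniform *seeds* $\omega_1,\dots,\omega_\ell\in[-1,1]^d$. Identify a coordinate $s$ with the binary expansion of $(1+s)/2$. For $1\le i\le Q:=\delta^{-65}$, let $\zeta_i$ be the digitwise sum modulo 2 of those seeds $\omega_l$ for which the $l$th binary digit of $i$ is one. Two distinct nonzero binary vectors are linearly independent modulo 2. Hence the $\zeta_i$ are uniform and pairwise independent.

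**ALGORITHM 2.3.** *(Bundle.)*

*Data:* The norm $N$.

*Step 1: (Anchor.)* Draw $y$ uniformly from $[-1,1]^d$. Compute an approximate minimizer $w$ of $\Phi_y$ by Lemma 2.1(c).

*Step 2: (Seeds.)* Draw the seeds. Set $\rho=\delta^8+\delta^9$ and $\mathcal I=\emptyset$.

*Step 3: (Selection.)* For $i=1,\dots,Q$, compute the approximation $g_i$ of $\nabla N(w+\rho\zeta_i)$ given by Lemma 2.1(b). Add $i$ to $\mathcal I$ if

$$g_i^TB^{-1}g_i>1,\qquad\text{where }B=\delta^{32}I+\sum_{l\in\mathcal I}g_lg_l^T.$$

*Step 4: (Record.)* Store $w$, the seeds and $\mathcal I$. The bundle is $\{g_i\mid i\in\mathcal I\}$.

By assumption (A), recomputing $g_i$ from the records always gives exactly the same vector.

### 2.4 Auxiliary computations

By a *call* we mean one product of $L$ with a short vector, followed by $O(P)$ evaluations of $f$. The next lemma collects standard procedures and is proved in the Appendix.

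**LEMMA 2.1.** *Suppose that $M\supset r\mathbb B$ and that $L$ is a short matrix with $N(v):=\|Lv\|_M\le|v|$ for all $v$. Let $\tau=2^{-O(P)}$ be a prescribed tolerance, and let $c_0$ be large enough.*

*(a) For a short $v$, one call computes $p(Lv)$ and $N(v)$ deterministically with error at most $\tau$.*

*(b) For a short $w$, there is a short vector $g$, computed deterministically by $d+1$ calls from the first $O(P)$ digits of $\zeta$, such that $\mathbb E|g-\nabla N(w+\rho\zeta)|\le\tau$.*

*(c) For $y\in[-1,1]^d$, one can compute a short $w$ that satisfies $\Phi_y(w)-\min\Phi_y\le\delta^{26}$ with probability at least $1-\delta$.*

*(d) For a short $b\ne0$, one can compute a short $u(b)$ that satisfies (5) with probability at least $1-\delta$.*

*The procedures in (c) and (d) use $\delta^{-O(1)}$ calls and further bit operations. Apart from the products with $L$, all four procedures use $O(dP)$ bits. They evaluate $f$ only in $\mathcal F$.*

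In Algorithm 2.3, we use (b) with $\tau=\sigma_0\delta^{66}$.

## 3 Convergence Analysis

We first show that the subgradients near the anchor detect every direction in which the norm is large. We then prove that each layer improves the condition number by the factor $1/\delta$. Finally, we count the iterations and their cost. Second differences are denoted by

$$\Delta_v\varphi(w)=\varphi(w+v)+\varphi(w-v)-2\varphi(w).$$

**LEMMA 3.1.** *Let $N$ be a norm on $\mathbb R^d$ with $N(v)\le|v|$ for all $v$, and let $y$ be uniform in $[-1,1]^d$. With probability at least $1-\delta$, every $w$ with $\Phi_y(w)-\min\Phi_y\le\delta^{26}$ satisfies*

$$N(v)\le3d^3\delta^3|v|+2d\,\delta^{-13}\,\mathbb E_\zeta\left|\nabla N(w+\rho\zeta)^Tv\right|\qquad\text{for all }v.\tag{9}$$

PROOF. By Auerbach's lemma [12], a finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have dual norm one. Thus there are $a_1,\dots,a_d$, independent of $y$, such that

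$$|a_i^Tv|\le N(v)\le\sum_{l=1}^d|a_l^Tv|\qquad\text{for all }v\text{ and }i.\tag{10}$$

In particular, $|a_i|\le1$. Define the convex function

$$\psi(y)=\max_u\left\{\eta\,y^Tu-\bar N(u)-\frac\eta2|u|^2\right\}=\frac\eta2|y|^2-\min\Phi_y.$$

It is differentiable, and $\nabla\psi(y)=\eta\,w(y)$, where $w(y)$ is the minimizer of $\Phi_y$. For $|y|\le2\sqrt d$, Jensen's inequality and the optimality of $w(y)$ give

$$N(w(y))\le\bar N(w(y))\le\Phi_y(0)\le\eta\sqrt d+2\eta d\le3\eta d.$$

Hence $|a_i^T\nabla\psi(y)|\le3\eta^2d$ on this ball.

Put $s=\delta^5$ and $h_i(y)=\psi(y+sa_i)-\psi(y)$, so that

$$\Delta_{sa_i}\psi(y)=h_i(y)-h_i(y-sa_i).$$

We have $|h_i|\le3s\eta^2d$ both on the cube $[-1,1]^d$ and on its translate by $-sa_i$. The uniform densities of these two cubes have $L^1$-distance at most $s\|a_i\|_1\le s\sqrt d$. Therefore, the nonnegative random variable $Z=\sum_i\Delta_{sa_i}\psi(y)$ satisfies

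$$\mathbb EZ\le3d^{5/2}s^2\eta^2\le3d^3\delta^{26}.$$

By Markov's inequality, $Z\le3d^3\delta^{25}$ with probability at least $1-\delta$. Fix such a $y$, and let $w$ be as in the statement.

Since (9) is homogeneous in $v$, we may assume that $|v|=\delta^9$. Substituting $u=w\pm v$ in the definition of $\psi(y\pm sa_i)$ gives

$$\psi(y\pm sa_i)\ge\psi(y)-\bigl(\Phi_y(w\pm v)-\min\Phi_y\bigr)\pm s\eta\,a_i^T(w\pm v).$$

We add these two inequalities and repeat the argument with $-v$. This yields

$$2s\eta\,|a_i^Tv|\le\Delta_{sa_i}\psi(y)+\Delta_v\bar N(w)+\eta|v|^2+2\delta^{26}.$$

Here $s\eta=\delta^{13}$ and $\eta|v|^2=\delta^{26}$. Summing over $i$ and using (10), we obtain

$$2\delta^{13}N(v)\le6d^3\delta^{25}+d\,\Delta_v\bar N(w).\tag{11}$$

The norm $N$ is convex and almost everywhere differentiable, so

$$\Delta_v\bar N(w)\le\mathbb E\left|\nabla N(w+v+\eta\zeta)^Tv\right|+\mathbb E\left|\nabla N(w-v+\eta\zeta)^Tv\right|.$$

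The points $w\pm v+\eta\zeta$ are uniform on subcubes of $w+\rho[-1,1]^d$. Their densities are at most $(\rho/\eta)^d=(1+\delta)^d\le2$ times that of $w+\rho\zeta$. Thus

$$\Delta_v\bar N(w)\le4\,\mathbb E\left|\nabla N(w+\rho\zeta)^Tv\right|.$$

Inserting this in (11) and using $\delta^{12}=\delta^3|v|$ proves (9). □

**LEMMA 3.2.** *Suppose that $M\supset r\mathbb B$ and that $N(v)=\|L_jv\|_M$ satisfies $\sigma|v|\le N(v)\le|v|$ for all $v$, where $\sigma_0\le\sigma\le\delta^{18}$. With probability at least $1-4\delta$, Algorithm 2.3 selects at most $98d\log_2(1/\delta)$ indices, and $G=G_j$ satisfies*

$$|Gv|\le2\delta^{-1}N(v)\quad\text{and}\quad N(v)\le\delta^2|v|+\delta^{-14}|Gv|\qquad\text{for all }v.\tag{12}$$

PROOF. By Lemmas 2.1(c) and 3.1, the anchor satisfies (9) with probability at least $1-2\delta$. Fix such an anchor. The seeds are independent of it.

Let $\xi_i=\nabla N(w+\rho\zeta_i)$, so that $|\xi_i|\le1$ and $|\xi_i^Tv|\le N(v)$. By Lemma 2.1(b), Markov's inequality and a union bound,

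$$|g_i-\xi_i|\le\sigma_0\qquad\text{for all }i\le Q\tag{13}$$

except with probability at most $Q\delta^{66}=\delta$.

Put $\Sigma=\mathbb E\,\xi_1\xi_1^T$ and $\hat\Sigma=Q^{-1}\sum_i\xi_i\xi_i^T$. Pairwise independence gives $\mathbb E\|\hat\Sigma-\Sigma\|_F^2\le1/Q$ in the Frobenius norm. Hence $\|\hat\Sigma-\Sigma\|_F\le\delta^{32}$ except with probability at most $\delta$. Assume that this bound and (13) hold. Then

$$\mathbb E\left|\nabla N(w+\rho\zeta)^Tv\right|\le(v^T\hat\Sigma v)^{1/2}+\delta^{16}|v|\le\max_i|g_i^Tv|+2\delta^{16}|v|.\tag{14}$$

Each selection more than doubles $\det B$. Since $|g_i|\le2$, the eigenvalues of $\delta^{-32}B$ never exceed $1+4\delta^{-97}\le\delta^{-98}$. Therefore

$$|\mathcal I|\le98d\log_2(1/\delta)\le\delta^{-2}.$$

By (13), $|g_i^Tv|\le N(v)+\sigma|v|\le2N(v)$. This gives the first inequality in (12).

If $i$ was selected, then $|g_i^Tv|\le|Gv|$. If it was not, the Cauchy–Schwarz inequality, applied with the matrix $B$ current at that time, gives

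$$(g_i^Tv)^2\le v^TBv\le|Gv|^2+\delta^{32}|v|^2.$$

Thus the right-hand side of (14) is at most $|Gv|+3\delta^{16}|v|$. From (9) we obtain

$$N(v)\le(3d^3+6d)\delta^3|v|+2d\,\delta^{-13}|Gv|.$$

The second inequality in (12) now follows from (3). □

**LEMMA 3.3.** *If $M\supset r\mathbb B$, then Algorithm 2.2 produces a matrix satisfying (4) with probability at least $1-4J\delta$.*

PROOF. We show by induction that, as long as the conclusion of Lemma 3.2 holds in every layer,

$$\sigma_0\delta^{-j}|v|\le\|L_jv\|_M\le|v|.\tag{15}$$

For $j=0$, this follows from $r\mathbb B\subset M\subset2^P\mathbb B$. The upper bound in (15) also implies $|L_jv|\le2^P|v|$, so the matrices $L_j$ are short.

Let $j<J$, $\sigma=\sigma_0\delta^{-j}$ and $N(v)=\|L_jv\|_M$. Then $\sigma\le\delta^{18}$, and Lemma 3.2 applies. Put $\theta=\delta^{16}$ and $W=\theta^2B_j^{-1}$, so that

$$T:=T_j=\tfrac14(I+\delta^{-2}W).$$

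An eigenvector of $G^TG$ with eigenvalue $s^2$, $s\ge0$, is an eigenvector of $W$ with eigenvalue $\theta^2/(\theta^2+s^2)$. Hence $|Wv|\le|v|$ and $|GWv|\le\theta|v|/2$. By (12), $N(Wv)\le\frac32\delta^2|v|$, and so

$$N(Tv)\le\tfrac58|v|.$$

The corresponding eigenvalue of $T^{-1}$ is at most

$$4\min\{1,\ \delta^2+\delta^2s^2/\theta^2\}\le4\delta^2+4\delta s/\theta.$$

For $u=Tv$, it follows from (12) and $\sigma\le\delta^{18}$ that

$$|v|\le4\delta^2|u|+4\delta^{-15}|Gu|\le\left(\frac{4\delta^2}\sigma+8\delta^{-16}\right)N(u)\le\frac{12\delta^2}\sigma N(u).$$

The rounding changes $\|L_jTv\|_M$ by at most $dr^2|v|\le\sigma|v|/4$. Since $\frac58+\frac14\le1$ and $1/(12\delta^2)-\frac14\ge1/\delta$, inequality (15) holds for $j+1$. For $j=J$ it implies (4). □

We call an iteration of Algorithm 2.1 *successful* if the conclusion of Lemma 3.2 holds in every layer and all the computed points $u(b)$ satisfy (5). We write $C_k$ and $M_k$ for the sets at iteration $k$.

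**LEMMA 3.4.** *Suppose that $M_k\supset r\mathbb B$ and that iteration $k$ is successful.*

*(i) If the algorithm stops, then $x'\in\mathcal F$ and $f(x')\le f^*+\varepsilon$.*

*(ii) In a serious step, $\lambda_k-f^*>\varepsilon$, $\lambda_{k+1}-f^*\le\frac58(\lambda_k-f^*)$ and $M_{k+1}\supset\frac18M_k$.*

*(iii) In a null step, $M_{k+1}\supset8^{-1/d}M_k$ and $\operatorname{vol}M_{k+1}\ge2\operatorname{vol}M_k$.*

PROOF. Let $M^\circ$ be the Macbeath region of $z^\circ$ in $C_{k+1}$. We shall see that $M^\circ\supset\frac14M_k$ in both kinds of step. The rounding error in Step 5 has length at most $\sqrt d\,r^2\le r/(8d)$, so it belongs to $\frac1{2d}M^\circ$. By convexity and symmetry,

$$M_{k+1}\supset\left(1-\tfrac1{2d}\right)M^\circ\supset2^{-1/d}M^\circ.\tag{16}$$

Suppose that Step 4 is reached. By (5), the set $U$ does not meet the boundary of $[-R,R]^d$. By convexity, $z_k+LU=C_k$. For $b=-L^Te_d$, condition (5) therefore gives $t'-f^*\le|b|/4$. Since $U\supset\mathbb B$, we also have $\lambda_k-f^*\ge2|b|$. Thus

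$$0\le t'-f^*\le\tfrac18(\lambda_k-f^*).$$

If $\lambda_k-t'\le\varepsilon$, then $f(x')-f^*\le t'-f^*\le\varepsilon/7$, which proves (i).

Otherwise $\lambda_k-f^*>\varepsilon\ge16r^2$, and

$$\lambda_{k+1}-f^*\le\tfrac9{16}(\lambda_k-f^*)+r^2\le\tfrac58(\lambda_k-f^*).$$

The homothety with center $z'$ and ratio $1/4$ maps $C_k$ into $C_{k+1}$ and $z_k$ to $z^\circ$. Hence $M^\circ\supset\frac14M_k$, and (16) completes the proof of (ii).

In a null step, (3) and (4) give

$$\|z'-z_k\|_{M_k}\ge\delta^{18}(R-1)\ge16d^2.$$

Put $K=(1-1/d)M_k$ and $v=(z'-z_k)/d$, so that $\|v\|_K\ge16d$. Convexity of $C_k$ gives $K\subset M^\circ$. Also $\pm v\in M^\circ$, because both points $z^\circ\pm v$ lie on the segment from $z_k$ to $z'$.

Let $A$ be the $(d-1)$-dimensional volume of the projection of $K$ onto $v^\perp$. For a convex body, the length of the chord parallel to $v$ is a concave function on its projection. For $K$, this function is even and hence largest at the origin. Thus $\operatorname{vol}K\le2|v|A/\|v\|_K$. For $M^\circ$, the function is at least $2|v|$ at the origin, so comparison with a cone gives $\operatorname{vol}M^\circ\ge2|v|A/d$. Since $(1-1/d)^d\ge1/4$, we obtain

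$$\operatorname{vol}M^\circ\ge16\operatorname{vol}K\ge4\operatorname{vol}M_k\qquad\text{and}\qquad M^\circ\supset4^{-1/d}M_k.$$

Together with (16), this proves (iii). □

**LEMMA 3.5.** *With probability at least $0.95$, all iterations of Algorithm 2.1 are successful, and the algorithm returns an $\varepsilon$-optimal feasible point within $12dP$ iterations.*

PROOF. Initially $M_1\supset\mathbb B$. Suppose that Lemma 3.4 applies to the first $k$ iterations, and that they consist of $k_s$ serious and $k_n$ null steps. By (ii), $3(5/8)^{k_s-1}>\varepsilon\ge2^{1-P}$, which gives $k_s\le3P$. By (ii), (iii) and $M_{k+1}\subset2^P\mathbb B$,

$$2^{k_n}8^{-dk_s}\le2^{dP}.$$

Hence $k_n\le10dP$. It follows that

$$M_{k+1}\supset8^{-k_s-k_n/d}\,\mathbb B\supset2^{-39P}\mathbb B\supset r\mathbb B.$$

Thus the hypothesis $M_k\supset r\mathbb B$ persists while the iterations are successful. In that case the algorithm stops within $3P+10dP+1\le12dP$ iterations, and (i) applies.

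Given that the previous iterations were successful, the next one fails with probability at most $(4J+2d+1)\delta\le8dP\delta$. By (3), the total probability of failure is at most $96(dP)^2\delta\le96/4^6<0.05$. □

**LEMMA 3.6.** *As long as the iterations are successful, each uses $O(dP^2)$ bits and $\delta^{-O(1)}(dP)^{O(J)}$ evaluations and bit operations.*

PROOF. One record consists of $O(\log(1/\delta))$ short vectors and $O(d\log(1/\delta))$ indices of $O(\log(1/\delta))$ bits each. By (3), it occupies $O(dP\log(1/\delta))$ bits. By (6), all the records together occupy $O(dP^2)$ bits.

Let $\kappa_j\ge1$ bound the cost of computing one entry of $L_j$. The following computations are nested in one another.

- A product $L_jv$ needs $d^2$ entries of $L_j$.
- A bundle vector needs $d+1$ calls.
- An entry of $B_j$ needs $O(dP)$ bundle vectors, taken one at a time.
- A determinant or minor of $B_j$ needs $(dP)^{O(1)}$ entries, by Lemma A.2. Here $B_j$ is first multiplied by a power of two to make it integral.
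- An entry of $L_jT_j$ is obtained exactly from $\det B_j$, $d$ minors and $d$ entries of $L_j$, accumulated one at a time. It is then rounded.

Each of these computations holds $O(dP)$ bits while waiting for the one nested inside it. Therefore $\kappa_{j+1}\le(dP)^{O(1)}\kappa_j$, and the whole recursion holds $O((J+1)dP)=O(dP^2)$ bits.

The test in Step 3 of Algorithm 2.3 is equivalent to $\det(B+g_ig_i^T)>2\det B$, and it is decided in the same way. By Lemma 2.1, (3) and $Q=\delta^{-65}$, an iteration consists of $\delta^{-O(1)}$ calls and determinant computations. Each of them costs $(dP)^{O(J+1)}$, which proves the claim. □

The factor $\delta^{-O(1)}$ pays for the searches. It is not raised to the power $J$, because recomputing a bundle does not repeat the search for it.

**THEOREM 3.7.** *Let $f:[-1,1]^n\to[0,1]$ be convex and continuous, and let assumption (A) hold. There is a randomized algorithm that evaluates $f$ only at feasible points and, with probability at least $0.95$, returns a feasible $x$ with $f(x)\le f^*+\varepsilon$. It uses $O(n\log^2(n/\varepsilon))$ bits of memory and*

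$$2^{O\left(\sqrt{P\log(dP)}\right)}$$

*evaluations and bit operations. For every $\gamma\in(0,1]$, this number is at most $C_\gamma\,n^{c/\gamma}\varepsilon^{-\gamma}$, where $c$ is an absolute constant and $C_\gamma$ depends only on $\gamma$.*

PROOF. Run Algorithm 2.1, and abort it if it exceeds the bounds of Lemmas 3.5 and 3.6. By the choice of $\delta$ and by (6), both $\log(1/\delta)$ and $J\log(dP)$ are $O(\sqrt{P\log(dP)})$. The first assertions now follow from the two lemmas.

For any constant $c_1$, we have

$$c_1\sqrt{P\log_2(dP)}\le\frac{\gamma P}2+\frac{c_1^2}{2\gamma}\log_2(dP).$$

Moreover, $P^{c_1^2/(2\gamma)}$ is at most $2^{\gamma P/2}$ times a constant depending on $\gamma$. Since $2^P\le2d/\varepsilon$, the last assertion follows. □

**REMARK 3.1.** We used only that $\mathcal F$ is closed and convex, contains the unit ball, lies in $[-1,1]^n$, and has a membership test that runs in polynomial time and linear space. Thus Theorem 3.7 also holds on the Euclidean unit ball.

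The theorem has a consequence for nonconvex problems. Suppose that $f+\frac\mu2|\cdot|^2$ is convex on $\mathcal F$. For $x\in\mathcal F$, let $\hat x$ minimize $h_x(u)=f(u)+\mu|u-x|^2$ over $\mathcal F$. Then $\hat x$ satisfies the KKT condition of problem (1) with residual at most $2\mu|x-\hat x|$. The standard bound for the subgradient method to make this quantity at most $\varepsilon$ is of order $\varepsilon^{-4}$ [7].

**COROLLARY 3.8.** *Let $f:\mathcal F\to[0,1]$ be continuous, and let $f+\frac\mu2|\cdot|^2$ be convex for a known integer $\mu\ge1$. Assume (A) with $P$ replaced by a sufficiently large multiple of $\log(d\mu/\varepsilon)$. For every $\gamma\in(0,1]$, a feasible $x$ with $2\mu|x-\hat x|\le\varepsilon$ can be found with probability at least $0.95$ using $O(n\log^2(n\mu/\varepsilon))$ bits and $C_\gamma n^{O(1/\gamma)}(\mu/\varepsilon^2)^{1+\gamma}$ evaluations.*

PROOF. Put $\alpha=\varepsilon^2/(32\mu)$. The function $h_x$ is $\mu$-strongly convex, with values in $[0,1+4\mu n]$. We rescale it, apply Theorem 3.7 independently $O(\log(1/\alpha))$ times, and keep the best feasible result. This gives $x^+$ with $h_x(x^+)\le h_x(\hat x)+\alpha$, except with probability at most $\alpha/40$.

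If the computed value of $f(x)-f(x^+)$ exceeds $2\alpha$, we replace $x$ by $x^+$ and repeat. The true decrease is then at least $\alpha$, so this happens at most $1/\alpha$ times. Otherwise we stop, and

$$\frac\mu2|x-\hat x|^2\le f(x)-h_x(\hat x)\le f(x)-f(x^+)+\alpha\le4\alpha.$$

This is the required inequality. The cost follows from Theorem 3.7 with $\gamma/2$ in place of $\gamma$. □

## 4 Comparison with Known Bounds

The literature on memory constraints usually considers convex 1-Lipschitz functions on the unit ball, with values and subgradients available. By Remark 3.1, our result applies to this class after an affine rescaling of the values. Table 1 lists the upper bounds.

*Table 1: Upper bounds on the unit ball for $\varepsilon\le1/n$.*

| Method | Bits | Evaluations |
|---|---|---|
| Subgradient [17, 19] | $O(nP)$ | $O(\varepsilon^{-2})$ |
| Center of gravity [17, 19] | $O(n^2P^2)$ | $O(nP)$ |
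| Recursive cutting planes, $1\le p\le n$ [2] | $O(n^2P/p)$ | $(O(nP/p))^p$ |
| Algorithm 2.1 (randomized) | $O(nP^2)$ | $2^{O(\sqrt{P\log(dP)})}$ |

Suppose that $\log(1/\varepsilon)/\log n\to\infty$ and $\log(1/\varepsilon)\le n^{o(1)}$. Then Algorithm 2.1 uses $n^{1+o(1)}$ bits and $\varepsilon^{-o(1)}$ evaluations.

In the feasibility problem, one must find a point of a convex subset of the unit ball that contains a ball of radius $\varepsilon$, using a separation oracle. Blanchard [1] proved that, for $\varepsilon\ge\exp(-n^{o(1)})$ and $0\le\beta\le1/4$, every randomized algorithm for this problem either uses $n^{1+\beta}$ bits or makes $n^{-2\beta}\varepsilon^{-2(1-4\beta)+o(1)}$ queries. By Theorem 3.7, the corresponding statement for convex minimization is false for every fixed $\beta\in(0,1/4)$.

The two results are consistent. In minimization, an interior point of the epigraph is known from the start, and function values allow us to evaluate a convex gauge around it. The feasibility problem provides no such point.

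## 5 Conclusions

We have described a randomized method with $O(n\log^2(n/\varepsilon))$ bits of memory for continuous convex functions with known bounds on a box. Given accurate and reproducible function values, its cost is at most $C_\gamma n^{O(1/\gamma)}\varepsilon^{-\gamma}$ for every $\gamma\in(0,1]$. Thus, once polynomial factors in the dimension are allowed, limited memory does not force the subgradient exponent or any other fixed exponent.

The method is not intended for practical computation, and we have not optimized its constants. Two questions remain open. The first is whether the same bound can be attained deterministically. The second is whether a cost polynomial in $n$ and $\log(1/\varepsilon)$ is possible with nearly linear memory. In our construction, the obstacles to the second are the exhaustive search in Step 3 of Algorithm 2.3 and the cost of recomputation through many layers.

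## Appendix

We call a positive number *moderate* if it lies between $\delta^c$ and $\delta^{-c}$ for an absolute constant $c$. All working precisions below are fixed in advance, and $c_0$ is chosen last.

**LEMMA A.1.** *Let $\Lambda$, $S$, $\alpha$ and $\varrho\le1$ be moderate, with $S$ an integer, and let $\tau=2^{-O(P)}$. Let $\varphi$ be convex and $\Lambda$-Lipschitz on a neighborhood of radius 2, in the maximum norm, of the point or cube considered below. Suppose that its values can be computed deterministically to any prescribed tolerance $2^{-O(P)}$.*

*(i) For a short $w$, one can compute from $d+1$ values a short vector $g$ with $|g|\le\sqrt d(\Lambda+2)$ and $\mathbb E|g-\nabla\varphi(w+\varrho\zeta)|\le\tau$.*

*(ii) The function $\bar\varphi(w)=\mathbb E\,\varphi(w+\varrho\zeta)$ can be minimized over $[-S,S]^d$ with expected error at most $\alpha$, using $\delta^{-O(1)}$ values and bit operations and $O(dP)$ bits.*

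PROOF. Let $h\le1$ be a power of two, and let $q=w+\varrho\zeta$. Truncate $q$ finely enough that the computed values approximate $\varphi(q)$ and $\varphi(q+he_i)$ within $h^2$. Let $g_i$ be the resulting forward difference quotient. Then $|g_i|\le\Lambda+2h$. By convexity,

$$|g_i-\partial_i\varphi(q)|\le\Delta_{he_i}\varphi(q)/h+2h.$$

The integral of $\Delta_{he_i}\varphi$ over a segment parallel to $e_i$ telescopes and is at most $2\Lambda h^2$. Hence

$$\mathbb E|g-\nabla\varphi(q)|\le dh(\Lambda/\varrho+2).$$

This is at most $\tau$ for a suitable $h=2^{-O(P)}$, which proves (i).

For (ii), start from $w_1=0$. Obtain $w_{k+1}$ by projecting $w_k-\beta g^k$ onto the cube, where $g^k$ is the vector in (i) at $w_k$ with a fresh $\zeta$. For a minimizer $w^*$,

$$|w_{k+1}-w^*|^2\le|w_k-w^*|^2-2\beta(g^k)^T(w_k-w^*)+\beta^2d(\Lambda+2)^2.$$

The conditional expectation of $g^k$ is within $\tau$ of a subgradient of $\bar\varphi$ at $w_k$. Summing over $k\le K$ shows that the average $\bar w$ of the iterates satisfies

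$$\mathbb E\,\bar\varphi(\bar w)-\bar\varphi(w^*)\le\frac{dS^2}{2\beta K}+\frac{\beta d(\Lambda+2)^2}2+2S\sqrt d\,\tau.$$

This is at most $\alpha$ for a small enough $\tau$ and suitable moderate powers of two $\beta$ and $K$. All iterates lie on one dyadic grid, so they and $\bar w$ are short. □

PROOF OF LEMMA 2.1. (a) Accept a point $(x,t)$ if $x\in\mathcal F$, $t\le\lambda$ and $\tilde f(x)\le t$, testing the conditions in this order. Put $\kappa=2^{-c_0P}/r\le1/2$. Since $z-re_d\in C$, the convex function $f(x)-t$ is at most $-r$ at $z$. Hence $z+u$ is accepted if $p(u)\le1-\kappa$ and rejected if $p(u)>1+\kappa$.

Let $u=Lv$, and let $H=2^{O(P)}$ be a large power of two. If $z+Hu$ is accepted, then $p(u)\le2/H$, and we return zero. Otherwise, bisection on $[0,H]$ finds $s$ and $s'=s+1/H$ such that $z+su$ is accepted and $z+s'u$ is rejected. Then

$$1-\kappa<s'p(u)\le1+\kappa+p(u)/H,$$

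so that $|p(u)-1/s'|\le2p(u)(\kappa+p(u)/H)$. Since $p(u)\le|v|\le2^{O(P)}$, a short approximation of $1/s'$ has the required accuracy when $H$ and $c_0$ are large enough. Treating $-u$ in the same way gives $N(v)$.

(b) This is Lemma A.1(i) for $\varphi=N$.

(c) Take $\varphi(w)=N(w)+\frac\eta2|w-y|^2$ and $\varrho=\eta$. Then $\bar\varphi$ differs from $\Phi_y$ by a constant. The even convex function $\bar N$ is smallest at the origin. Hence the minimizer of $\Phi_y$ satisfies $|w-y|\le|y|$ and lies in $[-2d,2d]^d$. Apply Lemma A.1(ii) with $S=2d$ and $\alpha=\delta^{27}$, and then Markov's inequality.

(d) Scale $b$ by a power of two so that $1/2\le|b|\le1$. Put

$$m(u)=\max\{p(Lu),1\},\qquad\varphi(u)=-b^Tu+dR\,(m(u)-1).$$

The function $\varphi$ is convex and $(dR+1)$-Lipschitz. For a suitable moderate $\varrho$, we have $|\bar\varphi-\varphi|\le1/64$. By Lemma A.1(ii) with $S=R$ and $\alpha=\delta/32$, we obtain $u\in[-R,R]^d$ such that, with probability at least $1-\delta$,

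$$-\varphi(u)\ge\max_{u'\in U}b^Tu'-\tfrac1{16}.$$

The point $u/m(u)$ belongs to $U$. Since $|b^Tu|\le dR$, it satisfies $b^Tu/m(u)\ge-\varphi(u)$. Finally, replace $1/m(u)$ by a nonnegative short lower approximation with error at most $1/(16dR)$. The resulting point is still in $U$, and its total error is at most $1/8\le|b|/4$. □

**LEMMA A.2.** *Let $A$ be an integer matrix of order $k\le d$ whose entries have $O(P)$ bits and are supplied on demand. Then $\det A$ can be computed exactly with $(dP)^{O(1)}$ requests and bit operations, using $O(dP)$ bits.*

PROOF. We have $|\det A|\le2^{O(dP)}$. Thus the determinant is determined by its residues modulo the first $O(dP)$ primes greater than $d$. These primes are bounded by a polynomial in $dP$ and can be generated one at a time by trial division.

For one such prime $q$, compute $A^le_i$ modulo $q$ for $l=1,\dots,k$, taking one $i$ at a time, and accumulate the traces $\operatorname{tr}A^l$. This requires $O(k)$ stored residues. Since $q>k$, Newton's identities yield $\det A$ modulo $q$ from these traces.

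Combine the residues successively by the Chinese remainder theorem, keeping only the current residue and the product of the primes used so far. Both have $O(dP)$ bits if we stop as soon as the product exceeds twice the bound on $|\det A|$. □

## References

[1] Blanchard, M. Gradient descent is Pareto-optimal in the oracle complexity and memory tradeoff for feasibility problems. In *IEEE Symposium on Foundations of Computer Science* (2024).

[2] Blanchard, M., Zhang, J., and Jaillet, P. Memory-constrained algorithms for convex optimization via recursive cutting-planes. arXiv:2306.10096, 2023.

[3] Blanchard, M., Zhang, J., and Jaillet, P. Quadratic memory is necessary for optimal query complexity in convex optimization: Center-of-mass is Pareto-optimal. In *Conference on Learning Theory* (2023).

[4] Chen, X., and Peng, B. Memory-query tradeoffs for randomized convex optimization. In *IEEE Symposium on Foundations of Computer Science* (2023).

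[5] Cohen, M. B., Musco, C., and Pachocki, J. Online row sampling. In *APPROX/RANDOM* (2016).

[6] Csanky, L. Fast parallel matrix inversion algorithms. *SIAM Journal on Computing 5* (1976), 618–623.

[7] Davis, D., and Drusvyatskiy, D. Stochastic model-based minimization of weakly convex functions. *SIAM Journal on Optimization 29* (2019), 207–239.

[8] Drusvyatskiy, D., and Lewis, A. S. Generic nondegeneracy in convex optimization. *Proceedings of the American Mathematical Society 139* (2011), 2519–2527.

[9] Haarala, N., Miettinen, K., and Mäkelä, M. M. Globally convergent limited memory bundle method for large-scale nonsmooth optimization. *Mathematical Programming 109* (2007), 181–205.

[10] Karmitsa, N., and Mäkelä, M. M. Globally convergent limited memory bundle algorithm for nondifferentiable programming subject to box constraints. TUCS Technical Report 882, Turku Centre for Computer Science, 2008.

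[11] Lee, Y. T., Sidford, A., and Vempala, S. S. Efficient convex optimization with membership oracles. In *Conference on Learning Theory* (2018).

[12] Lindenstrauss, J., and Tzafriri, L. *Classical Banach Spaces I*. Springer-Verlag, Berlin, 1977.

[13] Liu, Y., Nguyen, H.-A., and Yang, J. Numerical linear algebra in linear space. arXiv preprint, 2025.

[14] Luby, M., and Wigderson, A. Pairwise independence and derandomization. *Foundations and Trends in Theoretical Computer Science 1* (2006), 237–301.

[15] Macbeath, A. M. A theorem on non-homogeneous lattices. *Annals of Mathematics 56* (1952), 269–293.

[16] Marsden, A., Sharan, V., Sidford, A., and Valiant, G. Efficient convex optimization requires superlinear memory. In *Conference on Learning Theory* (2022).

[17] Nemirovsky, A. S., and Yudin, D. B. *Problem Complexity and Method Efficiency in Optimization*. Wiley, Chichester, 1983.

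[18] Shor, N. Z. *Minimization Methods for Non-Differentiable Functions*. Springer-Verlag, Berlin, 1985.

[19] Woodworth, B., and Srebro, N. Open problem: The oracle complexity of convex optimization with limited memory. In *Conference on Learning Theory* (2019).
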